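\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lg}{\mathscr{L}_g}
\newcommand{\SCPs}{\mathrm{SCP}_\varsigma}
\newcommand{\SCPN}{\mathrm{SCP}_N}

\begin{document}

\title[A Short Proof for Data-Driven Stochastic Bisimulation Functions]{A Short Proof of the Out-of-Sample Guarantee for Data-Driven Stochastic Bisimulation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Lavaei, Soudjani, Frazzoli and Zamani: if their scenario convex program has a sufficiently negative value, then its solution is, with prescribed confidence, a \emph{stochastic bisimulation function} (SBF) between an unknown system and its finite abstraction. The sample size is unchanged. Besides their Lipschitz hypothesis, we use two conditions on which the original argument relies tacitly: a lower bound on the sampling probability of balls, and an optimizer that is unique or chosen by a convex tie-breaking rule. We first show, by doubling the optimizer and applying Helly's theorem, that $c-1$ samples determine it, where $c$ counts all decision variables. We then obtain the binomial tail as the dimension of a space of polynomials. The definition of an SBF leaves its drift constant free. We also certify the \emph{computed} drift constant, provided the empirical approximation of the expectation has its stated confidence. An example shows that the original number of noise realizations does not ensure this when all sampled states share them, and we give sufficient conditions that do.
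\end{abstract}

\maketitle

\section{Introduction}

A finite Markov decision process (MDP) can stand in for a continuous-state stochastic system during controller synthesis only if the trajectories of the two are known to stay close. A \emph{stochastic bisimulation function} (SBF) certifies this. When the dynamics are unknown, the defining inequalities of an SBF can be imposed only at finitely many sampled states, and one has to show that they then hold at every state.

Lavaei, Soudjani, Frazzoli and Zamani give such a guarantee in \cite[Theorem 5.1]{LSFZ22}, with a sample size defined by a binomial tail. Their proof compares the optimal values of three programs and takes its essential step from \cite{MSL15}. That work combines a level-set bound and a sensitivity estimate with the theorem of Campi and Garatti \cite{CG08}. The proof of the latter solves a moment problem for fully supported programs, and reaches general programs through auxiliary problems and a perturbation limit.

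Our contribution is a proof of about one page that replaces this entire chain and works with the computed solution directly. It has three steps.
\begin{enumerate}
\item Doubling a solution of negative value preserves every sampled constraint and lowers the value. By Helly's theorem, $c-1$ samples therefore determine the solution, one fewer than the number $c$ of decision variables.
\item To each misleading data set in a finite array we attach a product of linear factors. These polynomials are linearly independent, and counting their monomials gives the binomial tail.
\item If an SBF inequality fails at some state, the corresponding constraint fails on a whole ball, so the data set was misleading.
\end{enumerate}
There is no moment problem, no duality and no separate treatment of degenerate programs. All proofs are in the Appendix.

Two points of scope should be stated at the outset. First, we spell out the hypotheses on the sampling law and on ties that \cite{LSFZ22} inherits from \cite{MSL15}. Second, the conclusion has two readings. Theorem~\ref{thm:main}(a) proves it as stated: the computed function is an SBF. Theorem~\ref{thm:main}(b) proves that the computed constants are valid too, whenever the empirical approximation has confidence $1-\beta_1$. The number of noise realizations proposed in \cite[Lemma 4.2]{LSFZ22} does not ensure that confidence. With this number and shared noise, the second reading is false (Example~\ref{ex:noise}). Section~\ref{sec:noise} gives two repairs, one of which keeps the original number.

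The use of Helly's theorem in scenario programs is classical \cite{CC05}, and the ball argument is due to \cite{KT12,MSL15}. The closest work to our second step is Calafiore's. For ordered decision rules, \cite[Theorem 1]{Cal26} gives the sharp bound on the probability that $k$ samples determine the decision and its risk is large. It is derived from a finite-population bound, and it has one more term than the bound of \cite{CG08} for $k$ variables. It is extended to general tests in \cite{Cal27}. After the doubling step, which absorbs the extra term, our Lemma~\ref{lem:main} is essentially a case of these results. We prove it from scratch, but claim no priority for the inequality and have not compared our argument with the proofs given there. Our argument is the standard triangular form of the polynomial method. Linear algebra was applied to Helly-type counting in \cite{AK85}, and the polynomial method to Sauer-type bounds over large alphabets in \cite{HMMS26}. A different route to bounds on the optimal \emph{value} is given in \cite{WJ22}, whereas we need feasibility of the computed \emph{solution}. Finally, \cite{WWP25} questions the use of Chebyshev's inequality at a data-dependent solution in related work on barrier certificates. It also treats a state and its own noise realizations as one scenario, as we do in Theorem~\ref{thm:fresh}.

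\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $\R^+=(0,\infty)$, $\R_0^+=[0,\infty)$, $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$. For a program $\mathrm P$, the expression $z\vDash\mathrm P$ means that $z$ satisfies its constraints. As in \cite[Assumption 2.1]{MSL15}, solution maps are taken to be measurable, and so are the sets and functions that define the programs.

\subsection{Preliminaries}
\emph{Helly's theorem} states that a finite family of convex subsets of $\R^c$ with empty intersection has a subfamily of at most $c+1$ members with empty intersection. For Theorem~\ref{thm:fresh} only, we also need \emph{Cantelli's inequality}: if $\EE Z=0$ and $\EE Z^2\le\sigma^2$ with $\sigma>0$, then $\PP\{Z\le y\}\ge y^2/(\sigma^2+y^2)$ for all $y\ge0$.

\subsection{Systems and Finite Markov Decision Processes}
The setting is that of \cite{LSFZ22}. A system $\Psi=(X,U,\varsigma,f)$ has a compact state set $X\subset\R^n$, a finite input set $U$, i.i.d.\ noise $\varsigma$, and transitions $x^+=f(x,u,\varsigma)\in X$. Neither $f$ nor the law of $\varsigma$ is known. Partition $X$ into finitely many cells, let $\hat X$ contain one point of each, and let $\Pi_x$ send a state to the point of its cell. The finite MDP is $\hat\Psi=(\hat X,U,\varsigma,\hat f)$, where $\hat f=\Pi_x\circ f$.

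\section{Stochastic Bisimulation Functions}

\begin{definition}[{\cite[Definition 3.1]{LSFZ22}}]\label{def:sbf}
A function $\mathcal S:X\times\hat X\to\R_0^+$ is an SBF between $\hat\Psi$ and $\Psi$ if, for some $\alpha\in\R^+$ and $\psi\in\R_0^+$, the inequalities
\begin{align}
\alpha\|x-\hat x\|^2&\le\mathcal S(x,\hat x),\label{sbf1}\\
\EE\big[\mathcal S(f(x,u,\varsigma),\hat f(\hat x,u,\varsigma))\big]&\le\mathcal S(x,\hat x)+\psi\label{sbf2}
\end{align}
hold on $X\times\hat X\times U$. We then call $(\alpha,\psi)$ valid constants for $\mathcal S$.
\end{definition}

The drift constant $\psi$ enters the bound on the distance between trajectories \cite[Theorem 3.4]{LSFZ22}, so its value matters in applications.

\begin{problem}
A procedure computes $\mathcal S,\alpha,\psi$ from random data and then accepts or rejects them. Bound the probability that it accepts although $\mathcal S$ is not an SBF, and the probability that it accepts although $(\alpha,\psi)$ are not valid.
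\end{problem}

A bound $\beta$ on such a probability is what is meant by \emph{confidence} $1-\beta$.

\section{Data-Driven Construction of SBF}

Fix basis functions $b_1,\dots,b_r$ and put $\mathcal S(q,x,\hat x)=\sum_{j}q_jb_j(x,\hat x)$. The parameter $\Phi=[\alpha;\psi;q]$ ranges over a convex set $\mathcal P\subseteq\R^+\times\R_0^+\times\R^r$, which may be the whole product. The decision vector is
\[
z=[\Phi;\Upsilon]\in K:=\mathcal P\times\R\subset\R^c,\qquad c=r+3.
\]
A \emph{scenario} $\delta=(x,\varsigma_1,\dots,\varsigma_M)$ consists of a state and a batch of $M$ independent noise realizations. Given a margin $\mu\ge0$, define
\begin{align*}
g_1(x,\hat x,u,\Phi)&=\alpha\|x-\hat x\|^2-\mathcal S(q,x,\hat x),\\
g_2(x,\hat x,u,\Phi)&=\EE\big[\mathcal S(q,f(x,u,\varsigma),\hat f(\hat x,u,\varsigma))\big]-\mathcal S(q,x,\hat x)-\psi,\\
\bar g_2(\delta,\hat x,u,\Phi)&=\frac1M\sum_{l=1}^M\mathcal S(q,f(x,u,\varsigma_l),\hat f(\hat x,u,\varsigma_l))-\mathcal S(q,x,\hat x)-\psi+\mu .
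\end{align*}
The data are scenarios $\delta_1,\dots,\delta_N$ whose states $x_1,\dots,x_N$ are i.i.d.\ and independent of the noise. The noise is \emph{shared} if one batch serves all states, as the notation of \cite{LSFZ22} suggests. It is \emph{fresh} if the $N$ batches are independent. We allow both.

Each of the three programs of \cite{LSFZ22} minimizes $\Upsilon$ over $z\in K$. Their constraints, imposed for all $\hat x\in\hat X$ and $u\in U$, are
\begin{align*}
\mathrm{RCP}:&\quad g_1,g_2\le\Upsilon\ \text{ at every }x\in X,\\
\SCPN:&\quad g_1,g_2\le\Upsilon\ \text{ at }x_1,\dots,x_N,\\
\SCPs:&\quad g_1,\bar g_2\le\Upsilon\ \text{ at }\delta_1,\dots,\delta_N.
\end{align*}
Only $\SCPs$ can be solved from data. Denote its solution by $z^*=[\Phi^*;\Upsilon^*_\varsigma]$, with $\Phi^*=[\alpha^*;\psi^*;q^*]$, and put $\mathcal S^*=\mathcal S(q^*,\cdot,\cdot)$. For a fixed $\varepsilon_1>0$, the data are \emph{accepted} on the event
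\[
\mathcal A=\{z^*\text{ exists and }\Upsilon^*_\varsigma+\varepsilon_1\le0\}.
\]

Let $C(\delta)$ be the set of all $z\in\R^c$ that satisfy the constraints of $\SCPs$ at $\delta$. Since $g_1$ and $\bar g_2-\mu$ are linear in $\Phi$, and $\mu\ge0$,
\begin{equation}\label{double}
C(\delta)\text{ is convex},\qquad z\in C(\delta)\ \Longrightarrow\ 2z\in C(\delta).
\end{equation}

\begin{assumption}\label{as:tie}
The solution $z^*$ is the least feasible point for a fixed total order $\prec$ on $\R^c$ that compares $\Upsilon$ first and has convex initial segments $\{z':z'\prec z\}$.
\end{assumption}

This is no restriction when the optimizer is unique. It also covers lexicographic tie-breaking, and tie-breaking by a strictly convex function $\phi$ as in \cite[Section 3.3]{MSL15}: compare $\Upsilon$, then $\phi$, then the coordinates.

\begin{assumption}\label{as:ball}
The functions $g_1,g_2$ are Lipschitz in $x$ with a constant $\Lg\ge\varepsilon_1$, uniformly in $\hat x$, $u$ and $\Phi\in\mathcal P$. For $\rho=\varepsilon_1/\Lg$, the sampling law satisfies
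\begin{equation}\label{ball}
\PP\{\|x_1-x_0\|\le\rho\}\ge\rho^n\qquad\text{for every }x_0\in X.
\end{equation}
\end{assumption}

Condition \eqref{ball} is the hypothesis of \cite[Proposition 3.8]{MSL15} that the proof in \cite{LSFZ22} invokes by setting $w(s)=s^n$. It cannot be dropped (Example~\ref{ex:ball}).

\section{Out-of-Sample Performance Guarantees}

Put $\varepsilon_2=(\varepsilon_1/\Lg)^n$ and
\[
B_N(p)=\sum_{j=0}^{c-1}\binom Nj p^j(1-p)^{N-j},\qquad \bar N(p,\beta)=\min\{N:B_N(p)\le\beta\}.
\]
Being the probability of at most $c-1$ successes in $N$ trials, $B_N(p)$ is nonincreasing in $N$. The excluded case $\varepsilon_1=0$ forces $\beta_2=1$ below, and then there is nothing to prove.

The next lemma says that an accepted solution is unlikely to pass a test at all the data while failing it on a set of large probability.

\begin{lemma}\label{lem:main}
Let Assumption~\ref{as:tie} hold and let $\delta,\delta_1,\dots,\delta_N$ be i.i.d., with any law. Let $T(\delta)\subseteq\R^c$ be sets for which the relation $z\in T(\delta)$ is jointly measurable, and put $V(z)=\PP\{z\notin T(\delta)\}$. Then, for every $p\in(0,1]$,
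\begin{equation}\label{tail}
\PP\big\{\mathcal A,\ \ z^*\in T(\delta_1)\cap\dots\cap T(\delta_N),\ \ V(z^*)\ge p\big\}\le B_N(p).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:tie} and~\ref{as:ball} hold, let $\beta_1,\beta_2\in[0,1]$, and let $N\ge\bar N(\varepsilon_2,\beta_2)$. The noise may be shared or fresh, and $M\ge1$ and $\mu\ge0$ are arbitrary.
\begin{enumerate}
\item[(a)] The accepted function is an SBF with confidence $1-\beta_2$, and hence with confidence $1-\beta_1-\beta_2$:
\[
\PP\{\mathcal A,\ \mathcal S^*\text{ is not an SBF between }\hat\Psi\text{ and }\Psi\}\le\beta_2 .
\]
\item[(b)] If the empirical approximation has confidence $1-\beta_1$, that is,
\begin{equation}\label{emp}
\PP\{\mathcal A,\ z^*\nvDash\SCPN\}\le\beta_1,
\end{equation}
then
\[
\PP\{\mathcal A,\ (\alpha^*,\psi^*)\text{ are not valid constants for }\mathcal S^*\}\le\beta_1+\beta_2 .
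\]
\end{enumerate}
\end{theorem}

Part (a) is \cite[Theorem 5.1]{LSFZ22}, with no condition on $M$. It gives the constant $\alpha^*$ and some finite drift constant. Part (b) is the form needed to use $\psi^*$ itself.

\begin{remark}
We count all $c=r+3$ variables of $\SCPs$, as the theorem in \cite{LSFZ22} does. The case study there freezes $\psi$ and removes it from the count. Doubling would move a frozen variable, so for that variant our argument in general costs one more binomial term.
\end{remark}

\section{Number of Noise Realizations}\label{sec:noise}

This section is not used in the proof of Theorem~\ref{thm:main}. It gives explicit values of $M$ that certify $\psi^*$. Throughout, $\mu>0$, $\beta_1\in(0,1]$, and
\begin{equation}\label{var}
\mathrm{Var}\big[\mathcal S(q,f(x,u,\varsigma),\hat f(\hat x,u,\varsigma))\big]\le\mathcal Q\quad\text{for all }x,\hat x,u\text{ and }\Phi\in\mathcal P.
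\end{equation}

\begin{lemma}\label{lem:M}
Under \eqref{var}, condition \eqref{emp} holds for shared or fresh noise whenever $M\ge rN|\hat X||U|\,\mathcal Q/(\beta_1\mu^2)$.
\end{lemma}

With fresh noise, the much smaller value of $M$ proposed in \cite{LSFZ22} can be kept.

\begin{theorem}\label{thm:fresh}
Let Assumptions~\ref{as:tie} and~\ref{as:ball} and \eqref{var} hold, let the noise be fresh, and let $M\ge\mathcal Q/(\beta_1\mu^2)$. Suppose that either
\begin{enumerate}
\item[(i)] $N\ge\bar N(\varepsilon_2,\beta_2)$, $\beta_1\le4/\pi^2$, and \eqref{ball} holds for all $0\le\rho\le(\varepsilon_1+\mu)/\Lg$; or
\item[(ii)] $N\ge\bar N(\varepsilon_2/(1+\beta_1),\beta_2)$.
\end{enumerate}
Then $\PP\{\mathcal A,\ (\alpha^*,\psi^*)\text{ are not valid constants for }\mathcal S^*\}\le\beta_2$.
\end{theorem}

\section{Case Studies}

Two examples show the limits of the statement. Both have one input, one abstract state, uniformly sampled states and lexicographic tie-breaking.

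\begin{example}[Shared noise]\label{ex:noise}
Let $X=[0,1]$, $\hat X=\{1/2\}$ and $f(x,u,\varsigma)=\varsigma$, with $\varsigma$ uniform on $X$. Fix $\beta_1\in(0,1]$ and put
\[
\mu=\varepsilon_1=\tfrac18,\qquad M=\lceil64/\beta_1\rceil,\qquad r=9^M,\qquad b_j(x,\hat x)=2-\cos(2\pi jx).
\]
Let $\mathcal P$ consist of the vectors with $\alpha=1$, $\psi=1/2$ and $q$ in the probability simplex. Then $1\le\mathcal S\le3$, so \eqref{var} holds with $\mathcal Q=1$, and $M\ge\mathcal Q/(\beta_1\mu^2)$. Assumption~\ref{as:ball} holds with $\Lg=2\pi r+1$.

Take any shared batch and divide $[0,1)^M$ into $r$ cubes of side $1/9$. Two of the $r+1$ points $(h\varsigma_1,\dots,h\varsigma_M)\bmod1$, $0\le h\le r$, lie in the same cube. The difference $j\in[r]$ of their indices satisfies $\cos(2\pi j\varsigma_l)\ge\cos(2\pi/9)>3/4$ for all $l$. Choosing $\mathcal S=b_j$ gives, at every state,
\[
g_1\le\tfrac14-1,\qquad \bar g_2\le\tfrac54-1-\tfrac12+\tfrac18=-\tfrac18 .
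\]
The solution exists because $\mathcal P$ is compact, so the data are always accepted. Yet at $x=0$ every $\Phi\in\mathcal P$ has $g_2=2-1-\frac12>0$. Thus $\psi^*$ is invalid with probability one, for every $N$. By Theorem~\ref{thm:main}(b), condition \eqref{emp} fails as soon as $N\ge\bar N(\varepsilon_2,\beta_2)$ and $\beta_1+\beta_2<1$. The reason is that Chebyshev's inequality controls a fixed $q$, while $q^*$ depends on the batch.
\end{example}

\begin{example}[Sampling law]\label{ex:ball}
Let $X=[0,\ell]$ with $\ell>3/2$, $\hat X=\{0\}$, $f(x,u,\varsigma)=x$, $r=1$, $b_1(x,0)=x^2+x-1$ and $\mathcal P=\{[1;1+\mu;1]\}$. Then $g_1=1-x$, $g_2=-1-\mu$ and $\bar g_2=-1$. Take $\Lg=1$, $\varepsilon_1=1/2$ and $N=\bar N(\varepsilon_2,\beta_2)$, which does not depend on $\ell$. The data are accepted with probability $(1-\frac3{2\ell})^N$, which tends to one as $\ell\to\infty$. But $\mathcal S^*(0,0)=-1$, so $\mathcal S^*$ is not an SBF. Hence the theorem fails without \eqref{ball}.
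\end{example}

\section{Discussion}

Under Assumptions~\ref{as:tie} and~\ref{as:ball}, we derived the guarantee of \cite{LSFZ22} from Helly's theorem, a count of monomials and the law of large numbers. Lemma~\ref{lem:main} uses nothing about the sampled constraints except \eqref{double}, so it applies to other certificates with that property. The computed drift constant needs more care, and the results favor drawing fresh noise at each state. We do not know whether the extra conditions in Theorem~\ref{thm:fresh}(i) can be removed, at confidence $1-\beta_1-\beta_2$, without increasing $N$.

\begin{thebibliography}{HMMS26}

\bibitem[AK85]{AK85} N.~Alon and G.~Kalai. A simple proof of the upper bound theorem. \emph{European J. Combin.}, 6(3):211--214, 1985.

\bibitem[Cal26]{Cal26} G.~C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

\bibitem[Cal27]{Cal27} G.~C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

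\bibitem[CC05]{CC05} G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Math. Program.}, 102:25--46, 2005.

\bibitem[CG08]{CG08} M.~C. Campi and S.~Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.}, 19(3):1211--1230, 2008.

\bibitem[HMMS26]{HMMS26} S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952.

\bibitem[KT12]{KT12} T.~Kanamori and A.~Takeda. Worst-case violation of sampled convex programs for optimization with uncertainty. \emph{J. Optim. Theory Appl.}, 152:171--197, 2012.

\bibitem[LSFZ22]{LSFZ22} A.~Lavaei, S.~Soudjani, E.~Frazzoli, and M.~Zamani. Constructing MDP abstractions using data with formal guarantees. arXiv:2206.14402.

\bibitem[MSL15]{MSL15} P.~Mohajerin Esfahani, T.~Sutter, and J.~Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. \emph{IEEE Trans. Automat. Control}, 60(1):46--58, 2015. Numbering as in arXiv:1307.0345.

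\bibitem[WJ22]{WJ22} Z.~Wang and R.~M. Jungers. Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis. arXiv:2204.08733.

\bibitem[WWP+25]{WWP25} T.~Wu, D.~Wagner, J.~Pan, L.~Ong, A.~Easwaran, and B.~Xue. PAC one-step safety certification for black-box discrete-time stochastic systems. arXiv:2512.05549.

\end{thebibliography}

\section{Appendix}

\noindent{\bf Proof of Lemma~\ref{lem:main}.}
\emph{Step 1: $c-1$ scenarios determine an accepted solution.}
The convex sets $K$, $D=\{z:z\prec z^*\}$, $C(\delta_1),\dots,C(\delta_N)$ have no common point. By Helly's theorem, a subfamily of at most $c+1$ of them has none. It includes $D$, because all the other sets contain $z^*$. It includes $K$, because all the other sets contain $2z^*$, by \eqref{double} and $\Upsilon^*_\varsigma<0$. So there is $I\subseteq[N]$ such that
\begin{equation}\label{basis}
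|I|\le c-1,\qquad z\succeq z^*\ \text{ for all }z\in K\cap\bigcap_{i\in I}C(\delta_i).
\end{equation}

\emph{Step 2: counting.}
Fix integers $0\le k<m$ and any array of scenarios $\delta_{i,a}$, $i\in[N]$, $a\in[m]$. A tuple $s\in[m]^N$ selects the data $\delta_{1,s_1},\dots,\delta_{N,s_N}$. If these are accepted, let $z_s$ be their solution, let $I_s$ be as in \eqref{basis}, and put
\[
A_i(s)=\{a\in[m]:z_s\in T(\delta_{i,a})\}.
\]
Call $s$ \emph{bad} if its data are accepted and, for every $i$, both $s_i\in A_i(s)$ and $|A_i(s)|\le m-k$. For bad $s$, define
\[
F_s(y_1,\dots,y_N)=\prod_{i\in I_s}\ \prod_{a\in[m]\setminus\{s_i\}}(y_i-a)\ \cdot\prod_{i\notin I_s}\ \prod_{a\in A_i(s)\setminus\{s_i\}}(y_i-a).
\]
Clearly $F_s(s)\ne0$. Suppose that $t\ne s$ is bad and $F_s(t)\ne0$. Then $t$ agrees with $s$ on $I_s$, so $z_t\succeq z_s$ by \eqref{basis}. At an index with $t_i\ne s_i$ we have $t_i\notin A_i(s)$ but $t_i\in A_i(t)$, so $z_t\ne z_s$. Hence $z_t\succ z_s$.

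If the bad tuples are listed in the order of their solutions, the matrix $(F_s(t))$ is therefore triangular with nonzero diagonal. So the $F_s$ are linearly independent. Every monomial of $F_s$ has all exponents below $m$, and at most $c-1$ exponents that are $m-k$ or more. The number of bad tuples is at most the number of such monomials, which is
\[
\sum_{j=0}^{c-1}\binom Nj k^j(m-k)^{N-j}=m^NB_N(k/m).
\]

\emph{Step 3: averaging.}
Now let the $\delta_{i,a}$, $a\ge1$, be i.i.d., with $\delta_{i,1}=\delta_i$. Permuting entries within rows shows that all $m^N$ tuples are equally likely to be bad. So $\mathbf 1=(1,\dots,1)$ is bad with probability at most $B_N(k/m)$.

Take $0\le p'<p$ and $k=\lfloor p'm\rfloor$, and let $m\to\infty$. Given accepted data $\delta_1,\dots,\delta_N$, the strong law of large numbers yields $|A_i(\mathbf 1)|/m\to1-V(z^*)$ for each $i$. Thus, almost surely on the event in \eqref{tail}, the tuple $\mathbf 1$ is bad for all large $m$. By Fatou's lemma that event has probability at most $B_N(p')$. Let $p'\uparrow p$. $\hfill\blacksquare$

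\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Let $J=\{1\}$ for (a) and $J=\{1,2\}$ for (b). Let $G(x,\Phi)$ be the maximum of $g_j(x,\hat x,u,\Phi)$ over $j\in J$, $\hat x\in\hat X$ and $u\in U$. It is $\Lg$-Lipschitz in $x$. For a scenario $\delta$ with state $x$, put $T(\delta)=\{z\in K:G(x,\Phi)\le\Upsilon\}$.

Suppose that $\mathcal A$ occurs and $G(x_0,\Phi^*)>0$ for some $x_0\in X$. Then $G(x,\Phi^*)>-\varepsilon_1\ge\Upsilon^*_\varsigma$ whenever $\|x-x_0\|\le\varepsilon_1/\Lg$, so $V(z^*)\ge\varepsilon_2$ by \eqref{ball}. The scenarios are i.i.d., conditionally on the batch if it is shared. Lemma~\ref{lem:main} thus gives
\begin{equation}\label{final}
\PP\Big\{\mathcal A,\ \ \max_{i}G(x_i,\Phi^*)\le\Upsilon^*_\varsigma,\ \ \max_{x\in X}G(x,\Phi^*)>0\Big\}\le B_N(\varepsilon_2)\le\beta_2 .
\end{equation}

In (a), the middle condition in \eqref{final} is among the constraints of $\SCPs$. So outside an event of probability at most $\beta_2$, acceptance implies \eqref{sbf1} with $\alpha^*$, and in particular $\mathcal S^*\ge0$. The function $g_2(\cdot,\Phi^*)$ is continuous on the compact set $X\times\hat X\times U$, so \eqref{sbf2} holds with the finite constant $\psi^*+(\max g_2(\cdot,\Phi^*))_+$.

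In (b), the middle condition says that $z^*\vDash\SCPN$, and the last says that $(\alpha^*,\psi^*)$ are not valid. Adding \eqref{emp} and \eqref{final} proves the claim. $\hfill\blacksquare$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:M}.}
Condition on the states and fix $i,\hat x,u$. For $q$ in the linear span of the admissible coefficient vectors, let $e(q)$ be the empirical mean of $\mathcal S(q,f(x_i,u,\varsigma),\hat f(\hat x,u,\varsigma))$ minus its expectation. It is linear in $q$. Choose a basis $(v_j)$ of this span for which the $e(v_j)$ are uncorrelated, each with variance $0$ or $1$. Those of variance $0$ vanish almost surely. An admissible $q$ has $\EE\,e(q)^2\le\mathcal Q/M$, so the Cauchy--Schwarz inequality gives
\[
\sup_{q\text{ admissible}}e(q)^2\le\frac{\mathcal Q}{M}\sum_je(v_j)^2\quad\text{almost surely.}
\]
By Markov's inequality, the right side exceeds $\mu^2$ with probability at most $r\mathcal Q/(M\mu^2)$. Take a union bound over the $N|\hat X||U|$ triples. With probability at least $1-\beta_1$, we get $g_2\le\bar g_2$ at all the data and for all $\Phi\in\mathcal P$. In that case every feasible point of $\SCPs$ is feasible for $\SCPN$. $\hfill\blacksquare$

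\medskip
\noindent{\bf Proof of Theorem~\ref{thm:fresh}.}
Apply Lemma~\ref{lem:main} with $T=C$, a test that $z^*$ passes at all the data. Fix a deterministic $z\in K$ with $\Upsilon\le-\varepsilon_1$ and $g_j(x_0,\hat x,u,\Phi)>0$ for some $j,x_0,\hat x,u$. It suffices to show that $V(z)\ge\varepsilon_2$ in case (i), and $V(z)\ge\varepsilon_2/(1+\beta_1)$ in case (ii). For $j=1$, the ball argument above gives $V(z)\ge\varepsilon_2$.

Let $j=2$. For a new scenario $\delta$ with state $x$, put
\[
R=\Lg\|x-x_0\|,\qquad Z=g_2(x,\hat x,u,\Phi)+\mu-\bar g_2(\delta,\hat x,u,\Phi).
\]
Then $\bar g_2>\mu-R-Z$, so $z\notin C(\delta)$ whenever $R+Z\le\varepsilon_1+\mu$. Given $x$, the variable $Z$ has mean zero and variance at most $\sigma^2:=\beta_1\mu^2$. Let $Y\ge0$ be independent of $x$, with $\PP\{Y\le y\}=y^2/(\sigma^2+y^2)$ for $y\ge0$. Cantelli's inequality, applied given $x$, yields
\[
V(z)\ge\PP\{R+Y\le\varepsilon_1+\mu\}.
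\]
The right side is at least $\PP\{R\le\varepsilon_1\}\PP\{Y\le\mu\}\ge\varepsilon_2/(1+\beta_1)$, which settles (ii).

In case (i), $\EE Y=\int_0^\infty\frac{\sigma^2}{\sigma^2+y^2}\,dy=\pi\sigma/2\le\mu$. Conditioning on $Y$, and using \eqref{ball} and then Jensen's inequality, we obtain
\[
V(z)\ge\EE\Big(\frac{(\varepsilon_1+\mu-Y)_+}{\Lg}\Big)^n\ge\Big(\frac{\varepsilon_1+\mu-\EE Y}{\Lg}\Big)^n\ge\varepsilon_2 .
\]
This settles (i). $\hfill\blacksquare$

\end{document}
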